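# Order and timing of Forward decoding on semi-Markov chains with identical states: sharp conditions without log-concavity

Claude

*Autonomous unpublished manuscript*

This paper studies the Forward estimator on a linear semi-Markov chain whose states share one occupancy distribution, under non-discriminative observation. Cuvillier and Cont showed that the states are decoded in order if this distribution is log-concave. We determine the long-run behavior without that assumption. For a non-degenerate distribution with finite variance, decoding is eventually in order if and only if the distribution is aperiodic up to a change of time unit, and no weaker moment condition suffices. For an arbitrary distribution, the estimate stays at bounded distance from the nominal position if and only if the mean equals the nominal duration and the third moment is finite. If the hazard rate is non-decreasing and the mean is the nominal duration, this distance is bounded at all times by a universal constant.

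## 1. INTRODUCTION

A score follower estimates in real time which event of a music score is being played. When successive events sound alike, the signal cannot separate them, and the estimate is driven by the duration model alone. One then expects it to visit the events in order and at the written pace.

Cuvillier and Cont [1] turned this expectation into a coherency criterion for hidden semi-Markov models. Their result for long chains [1, Proposition 4] states that if all states share a log-concave occupancy distribution, then all states are decoded in order. They describe this hypothesis as restrictive, and they raise the question of further necessary and sufficient conditions. Their proposition does not say when each state is decoded.

We keep their estimator and their assumption of identical states, and we remove log-concavity. Section 2 sets up the model. In section 3, we characterize eventual ordering among distributions with finite variance, and show that this moment condition is optimal. In section 4, we characterize bounded timing error among all distributions. In section 5, we prove a uniform bound under the Increasing Hazard Rate hypothesis, which [1] uses for two states only. Section 6 gives examples and compares the results with earlier work.

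## 2. BACKGROUND & MOTIVATION

### 2.1. Background: Forward inference under non-discriminative observation

Let $L,L_1,L_2,\dots$ be independent durations with distribution $d$ on $\mathbb N^*=\{1,2,\dots\}$. When they exist, $\mu,\sigma^2,\kappa$ denote the mean, the variance and the third central moment of $L$. Put $T_j=L_1+\dots+L_j$ and $T_0=0$. Let $D(u)=\mathbb P(L\ge u)$ for $u\ge1$, and $D(u)=0$ otherwise.

The state at time $t\ge 1$ is $S_t=\min\{j:T_j\ge t\}$. Under non-discriminative observation, the right-censored Forward quantities are
$$F_j(t)=\mathbb P(S_t=j)=\mathbb P(T_{j-1}<t\le T_j)=[d^{*(j-1)}*D](t).$$
We set $F_j(t)=0$ if $j\le0$ or $t\le 0$. The estimate $\hat s_t$ is the largest maximizer of $j\mapsto F_j(t)$, and $M(t)$ is the maximum. Since $S_t\le t$, we have $M(t)\ge1/t$.

We work on the infinite chain. Restricting the maximization to the first $J$ states changes nothing as long as $\hat s_t\le J$.

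### 2.2. Period of the occupancy distribution

If $d$ is a point mass, then $\hat s_t=\lceil t/\mu\rceil$. We exclude this degenerate case from the proofs.

**Definition 1.** The *period* $b$ of $d$ is the gcd of the differences between points of its support. The distribution is *aperiodic* if $b=1$. Its *unit* $b_0$ is the gcd of the support itself.

The Forward quantities of $L$ at time $t$ are those of $L/b_0$ at time $\lceil t/b_0\rceil$. So **all proofs assume $b_0=1$**. The support then lies in $a+b\mathbb Z$ with $1\le a\le b$ and $\gcd(a,b)=1$. The points $(j,T_j)$ belong to the lattice
$$\Lambda=\{(j,x)\in\mathbb Z^2: x\equiv ja \pmod b\}.$$
For fixed $x$, the indices $j$ with $(j,x)\in\Lambda$ form one residue class modulo $b$.

Put $P_j(x)=\mathbb P(T_j=x)$ and $G_j(x)=\mathbb P(T_{j-1}<x<T_j)$. For $(j,x)\in\Lambda$ with $j\ge1$, we have $T_j\equiv x$ and $T_{j-1}\equiv x-a$ modulo $b$. Together with $L\ge a$, this gives
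$$F_j(t)=\begin{cases}F_j(x)&\text{if } x-a<t\le x,\\ G_j(x)&\text{if } x<t\le x+b-a,\end{cases}\tag{1}$$
$$G_j(x)=F_j(x)-P_j(x)=F_j(x+b)-P_{j-1}(x+b-a).\tag{2}$$
We call the pair $(j,t)$ *high* in the first case of (1) and *low* in the second, and we call $x$ its *anchor*. If $b=1$, every pair is high and its anchor is $t$.

Suppose $\mu<\infty$. Let
$$\varphi(\omega)=\mathbb Ee^{i\omega L},\qquad \psi(\omega)=e^{-i\omega\mu}\varphi(\omega),\qquad A(\omega)=\sum_{u\equiv a\ (b)}D(u)e^{i\omega u}.$$
Then $w:=bA(0)=\mu+b-a$. From $|\varphi(\omega)|^2=\mathbb E\cos\omega(L_1-L_2)$ and the definition of $b$, we get $|\varphi(\omega)|\le e^{-c\omega^2}$ for $|\omega|\le\pi/b$. By Fourier inversion, $F_j(x)$ coincides on $\Lambda$ with the real function
$$f_j(x)=\frac b{2\pi}\int_{-\pi/b}^{\pi/b}e^{-i\omega x}\varphi(\omega)^{j-1}A(\omega)\,d\omega,\qquad x\in\mathbb R.\tag{3}$$
The same formula gives $P_j(x)$ when $A$ is replaced by $\varphi$.

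### 2.3. Motivation: order and timing

Let $l>0$ be the nominal duration of the states. Criterion 2 of [1] asks that states be decoded successively, each for a duration $l$. We study the two long-run requirements that it contains.

**Coherency criterion A (order).** $\hat s_t\to\infty$, and $\hat s_{t+1}-\hat s_t\in\{0,1\}$ for all large $t$.

**Coherency criterion B (timing).** $\sup_t|\hat s_t-t/l|<\infty$.

Below, $\gamma$ is the standard normal density. The positive constants $c,C$ may change from line to line. They may depend on $d$ and $l$, except in section 5.

## 3. CRITERION A: ORDER AND THE SECOND MOMENT

### 3.1. Switching times

We compare states $j$ and $j+b$ through $g_j=f_j-f_{j+b}$. If the variance is finite, (3) gives
$$g_j(j\mu+y)=\frac{wb\mu}{2\pi}\int_{-\pi/b}^{\pi/b}(-i\omega)e^{-i\omega y}\chi(\omega)\psi(\omega)^{j-1}d\omega,\tag{4}$$
where
$$\chi(\omega)=e^{-i\omega\mu}\,\frac{1-\varphi(\omega)^b}{-i\omega b\mu}\,\frac{A(\omega)}{A(0)}=1+i\xi\omega+o(\omega).$$
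The function $\chi$ is bounded and $\xi$ is real. For $b=1$,
$$\xi=-\mu+\frac{\mathbb EL^2}{2\mu}+\frac{\mathbb EL(L+1)}{2\mu}=\frac12+\frac{\sigma^2}{\mu}.$$

**Lemma 1.** Assume $0<\sigma^2<\infty$ and $b_0=1$. Put $B_t=\sigma\sqrt{t/\mu}$.

1. As $t\to\infty$, uniformly in $j$,
$$B_tF_j(t)=\rho\,\gamma\big((t-j\mu)/B_t\big)+o(1),\tag{5}$$
where $\rho=w$ for high pairs and $\rho=w-b$ for low pairs.
2. For large $j$, we have $g_j'\le-cj^{-3/2}$ on the interval $|x-j\mu|\le\sigma\sqrt j/2$. There $g_j$ has a unique zero $x_j$, and $x_j=j\mu+o(\sqrt j)$.
3. We have $\hat s_t=t/\mu+o(\sqrt t)$. For large $t$ and $j=\hat s_t$, the pair $(j,t)$ is high and its anchor $x$ satisfies
$$x_{j-b}\le x<x_j.\tag{6}$$

*Proof.* Put $z=(x-j\mu)/(\sigma\sqrt j)$ and substitute $\omega=s/(\sigma\sqrt j)$ in (3) and (4). The factor $\psi^{j-1}$ tends to $e^{-s^2/2}$ and is dominated by $e^{-cs^2}$. Hence, uniformly in $x$,
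$$\sigma\sqrt j\,f_j(x)=w\gamma(z)+o(1),$$
$$\sigma^2j\,g_j(x)=wb\mu\,\gamma'(z)+o(1),\qquad \sigma^3j^{3/2}g_j'(x)=wb\mu\,\gamma''(z)+o(1).$$
Likewise $\sigma\sqrt jP_j(x)=b\gamma(z)+o(1)$ on $\Lambda$. Item 2 follows, since $\gamma'(0)=0$ and $\gamma''<0$ on $[-\frac12,\frac12]$.

By (1) and (2), these estimates give (5) for $t/(2\mu)\le j\le t$. Indeed, $j\sim t/\mu$ if $(t-j\mu)/B_t$ stays bounded, and both sides of (5) tend to zero if this ratio diverges. For $j<t/(2\mu)$, Chebyshev's inequality gives $F_j(t)\le\mathbb P(T_j\ge t)=O(1/t)$. For $j>t$, we have $F_j(t)=0$. In these two ranges the Gaussian term also tends to zero, because $\mu>1$. This proves item 1.

Among any $b$ consecutive indices $j$, one gives a high pair. So (5) forces the maximizer to be high and to equal $t/\mu+o(\sqrt t)$. The pairs $(j\pm b,t)$ are high with the same anchor $x$. Therefore $g_{j-b}(x)\le0<g_j(x)$, and item 2 gives (6). ∎

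### 3.2. Characterization of ordering

**Proposition 1.** Let $d$ be non-degenerate with finite variance. Criterion A holds if and only if $b=b_0$. If $b\ne b_0$, the estimate moves backward infinitely often.

If $d$ is aperiodic, then for all large $t$ and $j$,
$$\hat s_t=j\iff x_{j-1}\le t<x_j,\qquad\text{and}\qquad x_j-x_{j-1}=\mu+O(j^{-1/2}).\tag{7}$$

*Proof.* Recall that we may take $b_0=1$. Suppose first that $b=1$. The integral representing $g_{j+1}(x+\mu)-g_j(x)$ is (4) with an extra factor $\psi(\omega)-1=O(\omega^2)$. So this difference is $O(j^{-2})$, uniformly in $x$.

Taking $x=x_j$ and using item 2 of Lemma 1, we get $x_{j+1}=x_j+\mu+O(j^{-1/2})$. As $\mu>1$, the intervals $[x_{j-1},x_j)$ eventually follow one another and each contains an integer. Now (6) gives (7) and criterion A.

Suppose next that $b>1$, so that $a<b$. For fixed $j$, the pair $(j,t)$ is never high at $a+1$ consecutive times. By Lemma 1, the estimate eventually changes value at least once every $a$ steps. If it were eventually non-decreasing, we would have $\hat s_t\ge t/a-C$. This contradicts $\hat s_t\sim t/\mu$, because $\mu>a$. ∎

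### 3.3. The second moment cannot be weakened

**Proposition 2.** Let $H\ge0$ be any function on $\mathbb N^*$ with $H(u)=o(u^2)$. There is an aperiodic distribution with finite mean and $\mathbb EH(L)<\infty$ such that $\inf_t(\hat s_{t+1}-\hat s_t)=-\infty$.

*Proof.* We may assume $H(u)\ge u$. We first create one large backward jump.

Fix a finitely supported aperiodic $d$, with its quantities $\mu,B_t,F_j$. Let $J\to\infty$, and choose $p=p(J)$ such that
$$pJ^2\to\infty,\qquad pJ^2\le\sqrt J,\qquad pH(J)\to0.$$
Let $\tilde d$ be any distribution within total variation distance $p^2$ of $(1-p)d+p\delta_J$, and let $\tilde F_j$ be its Forward quantities. Consider the times $t$ for which $\lambda=pt/\mu$ lies in $[\frac12,\frac32]$. At these times, $t\le CJ^2$, $t/J\ge c\sqrt J$ and $J/B_t\to\infty$.

For $j\le t$, replacing $\tilde d$ by the mixture changes $\tilde F_j(t)$ by at most $tp^2=O(p)$. Condition on the number $k$ of draws from $\delta_J$ among the first $j-1$ durations. This gives
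$$\tilde F_j(t)=\sum_k\binom{j-1}kp^k(1-p)^{j-1-k}F_{j-k}(t-kJ)+O(p).$$
The binomial law has bounded mean, hence uniformly exponential tails. So the terms with $kJ>t/2$ contribute $o(1/B_t)$. In the other terms, $F_{j-k}(t-kJ)\le C/B_t$ by (5). Applying (5) for each fixed $k$, we obtain, uniformly in $j$ and $t$,
$$B_t\tilde F_j(t)=\mu\sum_{k\ge0}e^{-\lambda}\frac{\lambda^k}{k!}\,\gamma\Big(\frac{t-kJ-j\mu}{B_t}\Big)+o(1).$$

The distance between these Gaussian peaks, relative to their width, tends to infinity. Every weight with $k\ge2$ is at most $\frac34$ of the weight with $k=1$. Thus every maximizer satisfies $j\mu=t-kJ+o(J)$ with $k\in\{0,1\}$. At the first time considered $k=0$, and at the last one $k=1$. So for large $J$, at some step, the estimate drops by at least $J/(2\mu)$.

Now let $d_0$ be uniform on $\{1,2\}$, and define $d_n=(1-p_n)d_{n-1}+p_n\delta_{J_n}$ by this construction. Take $J_n$ so large that the drop exceeds $n$, that $p_nH(J_n)\le2^{-n}$, and that $p_n\le p_{n-1}^2/2$ when $n\ge2$. The limit distribution charges $1$ and $2$ and satisfies $\mathbb EH(L)<\infty$. It lies within $p_n^2$ of every $d_n$, so it exhibits all these drops. ∎

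## 4. CRITERION B: TIMING AND THE THIRD MOMENT

The next proposition makes no assumption on the shape, period or moments of $d$.

**Proposition 3.** Let $d$ be any distribution on $\mathbb N^*$ and let $l>0$. Then
$$\sup_t|\hat s_t-t/l|<\infty\iff \mathbb EL=l\ \text{ and }\ \mathbb EL^3<\infty.$$
If these conditions hold and $d$ is non-degenerate and aperiodic, the switching times in (7) satisfy
$$x_j=jl+\delta+o(1),\qquad \delta=\frac12+\frac{\sigma^2}{l}-\frac{\kappa}{2\sigma^2}.\tag{8}$$

Lemma 2 settles the case of finite variance. Lemmas 3 to 5 show that criterion B forces us into that case, with $\mu=l$.

### 4.1. The case of finite variance

**Lemma 2.** Assume $0<\sigma^2<\infty$. If $\mathbb EL^3<\infty$, then $x_j-j\mu\to\xi-\kappa/(2\sigma^2)$ and $\hat s_t-t/\mu$ is bounded. Otherwise $x_j-j\mu\to-\infty$ and $\hat s_t-t/\mu\to+\infty$.

*Proof.* By (6), it is enough to treat $x_j$. Since $g_j$ decreases near $j\mu$, we only need the sign of $g_j(j\mu+y)$ for fixed $y$ and large $j$. Taking real parts in (4), this is the sign of $I_1+I_2$, where
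$$I_1=\int\omega\operatorname{Im}(e^{-i\omega y}\chi)\operatorname{Re}\psi^{j-1}d\omega,\qquad I_2=\int\omega\operatorname{Re}(e^{-i\omega y}\chi)\operatorname{Im}\psi^{j-1}d\omega.$$
Dominated convergence gives
$$\sigma^3j^{3/2}I_1\to\sqrt{2\pi}\,(\xi-y).$$
Up to an exponentially small error, $I_2$ may be restricted to a small interval $|\omega|\le\eta$ on which $\operatorname{Re}(e^{-i\omega y}\chi)\ge\frac12$. There $\operatorname{Im}\psi^{j-1}=|\psi|^{j-1}\sin((j-1)\alpha)$, with $\alpha=\arg\psi$.

If the third moment is finite, then $\alpha(\omega)=-\kappa\omega^3/6+o(\omega^3)$. Hence $\sigma^3j^{3/2}I_2\to-\sqrt{2\pi}\,\kappa/(2\sigma^2)$, which proves the first claim.

Suppose the third moment is infinite. Put $Y=L-\mu$ and, for $\omega>0$,
$$r(\omega)=\mathbb E\min\{(\omega Y_+)^3,\ \omega Y_+\}.$$
The ratio $r(\omega)/\omega^3$ is non-increasing and tends to infinity as $\omega\downarrow0$. Since $\min(u^3,u)\le u^2$, dominated convergence also gives $r(\omega)=o(\omega^2)$.

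We have $-\operatorname{Im}\psi(\omega)=\mathbb E(\omega Y-\sin\omega Y)$. For $u\ge0$, the quantity $u-\sin u$ lies between two positive multiples of $\min(u^3,u)$. The negative values of $Y$ are bounded and contribute $O(\omega^3)$. So, for $\eta$ small enough,
$$c\,r(\omega)\le-\alpha(\omega)\le C\,r(\omega),\qquad 0<\omega\le\eta.$$

The integrand of $I_2$ is even, so we consider $\omega>0$. Write $r_j=r(j^{-1/2})$ and fix $K>1$. On $(0,K/\sqrt j]$, we have $j\alpha\to0$ uniformly, so the integrand is negative for large $j$.

On $(0,1/\sqrt j]$, we have $r(\omega)\ge(\omega\sqrt j)^3r_j$. This interval therefore contributes at most $-cr_j$.

On $(K/\sqrt j,\eta]$, we have $r(\omega)\le(\omega\sqrt j)^3r_j$. This interval contributes at most $Cr_j\int_K^\infty s^4e^{-cs^2}ds$ in absolute value.

Choosing $K$ large gives $I_2\le-cr_j$ for large $j$. Since $j^{3/2}r_j\to\infty$, the sum $I_1+I_2$ is eventually negative, whatever the fixed value of $y$. ∎

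### 4.2. Generalization to arbitrary distributions

Without a variance, we have no Gaussian approximation. We use instead the random walk $R_j=T_j-jl$, whose downward steps are smaller than $l$.

**Lemma 3.** Criterion B implies $\mathbb EL=l$.

*Proof.* Suppose $|\hat s_t-t/l|\le C$, and put $K=(C+1)l$. If $S_t=\hat s_t=j$, then $R_{j-1}\le K$ and $R_j\ge-K$. Each $j$ equals $\hat s_t$ for at most $2Cl+1$ values of $t$. Hence
$$\infty=\sum_tM(t)\le(2Cl+1)\,\mathbb E\,\#\{j:R_{j-1}\le K,\ R_j\ge-K\}.$$
For each index counted, either $R_{j-1}$ or $R_j$ lies in $[-K,K]$, or the walk jumps upward over this interval. The walk starts in the interval and must visit it between two such jumps. The count is thus at most three times the number of visits to $[-K,K]$.

A random walk with infinite expected number of visits to a bounded interval is recurrent, so that $\liminf|R_j|<\infty$ almost surely [6, Section VI.10]. By the strong law, $R_j/j\to\mathbb EL-l\in(-\infty,\infty]$. This limit must be zero. ∎

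Put $M_\Lambda(x)=\max\{F_j(x):(j,x)\in\Lambda\}$. By (1) and (2), $M(t)\le M_\Lambda(x)$ for some $x\in[t,t+b)$. Therefore
$$\sum_{x\ge1}M_\Lambda(x)=\infty.\tag{9}$$
The next lemma says that, under criterion B, this maximum is reached near the nominal position up to a summable error.

**Lemma 4.** Under criterion B, there is a constant $C$ such that
$$F_j(x)\ge M_\Lambda(x)-Cx^{-3/2}$$
for all $(j,x)\in\Lambda$ with $x\ge1$ and $|j-x/l|\le b$.

*Proof.* We may assume that $x$ is large. Put $\varepsilon=x^{-3/2}$. We consider the points $(j,y)\in\Lambda$ in a window of fixed, sufficiently large size around $(x/l,x)$.

The lattice is generated by $(1,a)$ and $(0,b)$. Differences in these directions multiply the integrand of (3) by $e^{-i\omega a}\varphi(\omega)-1$ and $e^{-i\omega b}-1$. Both factors are $O(|\omega|)$, since the mean is finite by Lemma 3. So all second differences of $F$, $P$ and $G=F-P$ are $O(\varepsilon)$. On the window, each of these arrays is thus an affine function of $(j,y)$, up to $O(\varepsilon)$.

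Consider the times $t=x$ and $t=x-a+1$. By (1), both satisfy $M(t)\ge M_\Lambda(x)$. By criterion B, their maximizers lie in the window.

*Case 1: both maximizers are high.* Comparing a maximizer with the indices at distance $\pm b$ shows that the coefficient of $j$ in the affine approximation of $F$ is $O(\varepsilon)$. So $F_j(y)=\ell(y)+O(\varepsilon)$ for an affine function $\ell$. One of the two anchors is at least $x$, and the other is at most $x$. At both anchors, $\ell\ge M_\Lambda(x)-O(\varepsilon)$. The same bound then holds for $\ell(x)$, as required.

*Case 2: the maximizer at one of these times $t$ is low.* Its anchor lies in $[t-b,t]$. The same comparison gives $G_j(y)=\ell(y)+O(\varepsilon)$ for an affine function $\ell$, and
$$\max\{\ell(t-b),\ell(t)\}\ge M(t)-O(\varepsilon).$$
Choose $(k,t)\in\Lambda$ in the window. By (2),
$$M(t)\ge F_k(t)=G_k(t)+P_k(t)=G_k(t-b)+P_{k-1}(t-a).$$
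So $P=O(\varepsilon)$ at one point of the window. As $P$ is non-negative and has second differences $O(\varepsilon)$, this bound passes to the neighboring points, and hence to the whole window.

Now (2) gives $F=G+O(\varepsilon)$ and $F_j(y+b)=F_j(y)+O(\varepsilon)$. Thus $\ell$ has slope $O(\varepsilon)$, and $F=M(t)+O(\varepsilon)$ throughout the window. Since $M(t)\ge M_\Lambda(x)$, the claim follows. ∎

**Lemma 5.** Criterion B implies $\mathbb EL^2<\infty$.

*Proof.* Suppose that the centered variable $Y=L-l$ has infinite variance. For $\theta>0$, define $\lambda>0$ by $e^{\lambda l}=\mathbb Ee^{-\theta Y}$. As $\theta\downarrow0$, we have $\lambda\to0$. Fatou's lemma, applied to $(e^{-\theta Y}-1+\theta Y)/\theta^2\ge0$, gives
$$\theta^2/\lambda\to0.\tag{10}$$

Let $C_0=\sum_{x\ge1}Cx^{-3/2}$ be the sum of the errors in Lemma 4. Let $j(x)$ be the least $j\ge x/l$ with $(j,x)\in\Lambda$. For $k\ge1$, define
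$$\Gamma=\sum_{x\ge1}e^{-\lambda x}M_\Lambda(x)-C_0,\qquad U_k=\sum_{x\ge1}e^{-\lambda x}F_{j(x)+kb}(x).$$
By (9), $\Gamma>0$ for small $\theta$.

Let $\nu$ be the first $n$ such that $R_n\le-kbl$. It is almost surely finite, because the walk is centered and non-degenerate. Moreover $R_\nu>-(kb+1)l$ and $T_\nu\le\nu l$. The martingale $e^{-\theta R_n-\lambda ln}$ is bounded up to time $\nu$. Optional stopping gives
$$\mathbb Ee^{-\lambda T_\nu}\ge\mathbb Ee^{-\lambda l\nu}\ge e^{-\theta(kb+1)l}.$$

Restart the chain at time $T_\nu$. For $x=T_\nu+u$ with $u\ge1$, the event $S_x=j(x)+kb$ says that the restarted chain is in state $j'=j(x)+kb-\nu$ at time $u$. We have $(j',u)\in\Lambda$ and
$$j'-u/l=\big(j(x)-x/l\big)+\big(kb+R_\nu/l\big)\in(-1,b).$$
The strong Markov property and Lemma 4 therefore give
$$U_k\ge e^{-\theta(kb+1)l}\,\Gamma.\tag{11}$$

Since $\sum_jF_j(x)=1$, we have $\sum_kU_k\le1/\lambda$. Summing (11) over $k$ yields $\theta\Gamma\le C\theta^2/\lambda$. So $\theta\Gamma\to0$ by (10).

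Now fix $k$. By (11),
$$\sum_{x\ge1}e^{-\lambda x}\big[M_\Lambda(x)-F_{j(x)+kb}(x)\big]=\Gamma+C_0-U_k\le C_0+(kb+1)l\,\theta\Gamma.$$
Every bracket is non-negative. For $x\le kb$ the bracket equals $M_\Lambda(x)$, because $S_x\le x$. Letting $\theta\downarrow0$ gives $\sum_{x\le kb}M_\Lambda(x)\le C_0$. As $k$ is arbitrary, this contradicts (9). ∎

*Proof of Proposition 3.* Criterion B gives $\mu=l$ by Lemma 3, a finite variance by Lemma 5, and then a finite third moment by Lemma 2. The converse and (8) follow from Lemma 2. ∎

## 5. UNIFORM TIMING UNDER INCREASING HAZARD RATE

The bound in Proposition 3 depends on $d$. We now make it uniform over a class that strictly contains the log-concave distributions. In this section, all constants are universal.

**Definition 2.** The distribution $d$ is *Increasing Hazard Rate* (IHR) if $h(u)=d(u)/D(u)$ is non-decreasing on $\{u:D(u)>0\}$.

### 5.1. Structure of IHR distributions

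**Lemma 6.** Let $d$ be non-degenerate and IHR.

1. We have $\sum_u uD(u)\le\mu^2$, $\sigma\le\mu$ and $\mathbb E|L-\mu|^3\le C\mu\sigma^2$.
2. The distribution $d$ is a mixture of uniform distributions on integer intervals whose random diameter $W$ satisfies $W\le C\mu$ and $\mathbb EW^2\ge c\sigma^2$.

*Proof.* The IHR property gives $D(u+v-1)\le D(u)D(v)$ for $u,v\ge1$. Summing over $v$ gives $\sum_{n\ge u}D(n)\le\mu D(u)$. Summing over $u$ then gives $\mathbb EL(L+1)/2=\sum_n nD(n)\le\mu^2$, whence $\sigma\le\mu$.

Let $m=\max\{u:D(u)\ge\frac12\}$. This is a median, so $m\le2\mu$ and $|m-\mu|\le\sigma$. For $V=(L-m)_+$,
$$\mathbb EV^3\le3\sum_{n\ge1}n^2D(m+n)=3\sum_{k\ge1}(2k-1)\sum_{n\ge k}D(m+n)\le3\mu\,\mathbb EV^2.$$
As $(m-L)_+\le2\mu$, we get $\mathbb E|L-m|^3\le3\mu\,\mathbb E(L-m)^2\le6\mu\sigma^2$. Item 1 follows.

Define $q(u)=h(u)D(m)$ for $1\le u\le m$, and $q(u)=h(m)D(u)$ for $u\ge m$. Then $q\le d$, and $q$ is unimodal with mode $m$. Also $q(u)\ge d(u)/2$ for $u\le m$. We claim that
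$$\sum_u(u-m)^2q(u)\ge c\sigma^2.\tag{12}$$
If $h(m)\ge\frac14$, then $q\ge d/4$ and (12) is clear. Otherwise $D(m)=D(m+1)/(1-h(m))<\frac23$. So the event $\{L<m\}$ has probability at least $\frac13$, and its atoms are at most $h(m)$. Therefore
$$\mathbb E(m-L)_+^2\ge\int_0^{1/3}\frac{s^2\,ds}{h(m)^2}=\frac1{81h(m)^2},$$
while
$$\mathbb EV^2\le\sum_{k\ge1}(2k-1)(1-h(m))^k\le\frac2{h(m)^2}.$$
The points $u<m$ thus carry a fixed fraction of $\mathbb E(L-m)^2\ge\sigma^2$. This proves (12).

Decompose $q$ into its level sets, which are intervals containing $m$. Decompose $d-q$ into point masses. If $U$ is uniform on an interval of diameter $W$ containing $m$, then $\mathbb E(U-m)^2\le W^2$ and $\mathbb E|U-m|^3\ge cW^3$. So the resulting mixture satisfies $\mathbb EW^2\ge c\sigma^2$ and $\mathbb EW^3\le C\mu\sigma^2$.

For a large universal $K$, the event $W>K\mu$ carries at most half of $\mathbb EW^2$. Splitting those intervals into point masses proves item 2. ∎

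### 5.2. A bound valid at all times

**Proposition 4.** There is a universal constant $C$ such that, for every IHR distribution with mean $\mu$ and every $t\ge1$,
$$|\hat s_t-t/\mu|\le C.$$

*Proof.* Otherwise, there is a sequence of pairs $(d,t)$, with $d$ non-degenerate, along which $|\hat s_t-t/\mu|\to\infty$. Put $\beta=\sigma\sqrt t/\mu^{3/2}$.

*Localization.* Chebyshev's inequality for the sums $T_j$, together with $\sigma\le\mu$, gives
$$\mathbb P(|S_t-t/\mu|\ge k)\le C(\beta^2+k)/k^2,\qquad k\ge2.$$
Half of the mass of $S_t$ thus lies on $O(1+\beta)$ states, so $M(t)\ge c/(1+\beta)$. Applying the same inequality with $k=|\hat s_t-t/\mu|$ gives $k\le C(1+\beta)^{3/2}$. Hence $\beta\to\infty$. Since $t/\mu\ge\beta^2$, we also have $\hat s_t\sim t/\mu$.

From now on, let $t/(2\mu)\le j\le2t/\mu$ and $B=\sigma\sqrt j$. Then $B$ is of order $\beta\mu$.

*High frequencies.* For $|\omega|\le\pi$, the characteristic function of the uniform law on $N=W+1$ consecutive integers has modulus at most $(1+cW^2\omega^2)^{-1/2}$. When $N|\omega|\ge2\pi$, this follows from the bound $\pi/(N|\omega|)$. When $N|\omega|<2\pi$, write the squared modulus as $\mathbb E\cos\omega(U-U')$, with $U,U'$ independent copies, and use $1-\cos v\ge2v^2/\pi^2$ on the event $|U-U'|\le N/2$.

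By Lemma 6, it follows that
$$|\varphi(\omega)|\le e^{-c\sigma^2\omega^2},\qquad|\omega|\le1/\mu.\tag{13}$$

Draw each duration by first drawing its interval, and let $W_n$ be the diameters. By the Chernoff bound, the event $\mathcal E=\{\sum_{n<j}W_n^2\ge cB^2\}$ has probability at least $1-e^{-c\beta^2}$. Each term is at most $C\mu^2=o(B^2)$. So on $\mathcal E$, the terms can be divided into six groups, each with sum at least $cB^2$. Conditioning on the intervals gives
$$\big|\mathbb E[e^{i\omega T_{j-1}};\mathcal E]\big|\le(1+cB^2\omega^2)^{-3},\qquad|\omega|\le\pi.$$

The support of $d$ is an interval, so $b=1$ and $|A|\le\mu$. Restrict the expectation $F_j(t)=\mathbb ED(t-T_{j-1})$ to $\mathcal E$ and apply Fourier inversion. The frequencies $|\omega|>1/\mu$ contribute $O(\beta^{-6})$. Making the restriction, and then removing it on $|\omega|\le1/\mu$, costs $O(e^{-c\beta^2})$. Thus
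$$F_j(t)=\frac1{2\pi}\int_{|\omega|\le1/\mu}e^{-i\omega t}\varphi(\omega)^{j-1}A(\omega)\,d\omega+O(\beta^{-6}).\tag{14}$$

*Low frequencies.* For $|\omega|\le1/\mu$, Lemma 6 gives
$$A(\omega)=\mu\big(1+O(\mu|\omega|)\big),\qquad 1-\varphi(\omega)=-i\omega\mu\big(1+O(\mu|\omega|)\big),$$
and $|\psi(\omega)-e^{-\sigma^2\omega^2/2}|\le C\mu\sigma^2|\omega|^3$. With (13), the last bound yields
$$\big|e^{-i\omega\mu}\psi(\omega)^{j-1}-e^{-B^2\omega^2/2}\big|\le C\mu|\omega|e^{-cB^2\omega^2}.$$
Insert these estimates in (14), and put $z_j=(t-j\mu)/B$. We obtain
$$F_j(t)=\frac\mu B\gamma(z_j)+O(\beta^{-2}),\qquad F_j(t)-F_{j+1}(t)=-\frac{\mu^2}{B^2}z_j\gamma(z_j)+O(\beta^{-3}).$$

Take $j=\hat s_t$. Comparing with the index $\lceil t/\mu\rceil$ in the first formula shows that $z_j\to0$, and so $z_{j-1}\to0$. The second formula, used at $j$ and at $j-1$, then gives $z_j\le C/\beta$ and $z_{j-1}\ge-C/\beta$. Hence $|t-j\mu|\le C\mu$, a contradiction. ∎

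## 6. EXAMPLES & COMPARISONS

### 6.1. Consequences for duration models

**IHR does not give ordering at all times.** Let $h(u)=\frac15$ for $u\le10$, and $h(11)=1$. At $t=11$, the variable $S_t-1$ is binomial, and the $F_j$ are proportional to $1,\frac52,\frac{45}{16},\frac{15}8,\dots$ At $t=12$, the law is binomial except that the mass of state 1 has moved to state 2. The $F_j$ are then proportional to $0,\frac{15}4,\frac{55}{16},\frac{165}{64},\dots$ So $\hat s_{11}=3$ and $\hat s_{12}=2$. The restriction to large times in Proposition 1 is therefore needed, even for bounded IHR durations.

**Order and timing are independent.** Take $l=\mu$. The uniform distribution on $\{1,3\}$ satisfies criterion B but moves backward infinitely often. The decreasing distribution $d(u)\propto u^{-4}$ satisfies criterion A, but its estimate runs arbitrarily far ahead of the nominal position.

**Log-normal durations.** These are noted in [1] as failing the IHR property. Once rounded up to integers, they are aperiodic and have all moments. So they satisfy criterion A, and they satisfy criterion B exactly when the rounded law has mean $l$. More generally, the calibration of the median on $l$, which [1] derives from two-state chains, gives a linear drift for every finite-variance distribution whose mean differs from $l$.

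**Exact coherency.** Let $d$ be non-degenerate and aperiodic, with integer mean $l$ and finite third moment. By (7) and (8), the identity $\hat s_t=\lceil t/l\rceil$ holds for all large $t$ if $0<\delta<1$. It fails infinitely often if $\delta\notin[0,1]$. The uniform distributions on $\{1,2,3\}$ and $\{1,\dots,5\}$ illustrate the two cases, with $\delta=\frac56$ and $\delta=\frac76$.

### 6.2. Comparison with pre-existing results

- [1] obtains ordering at all times from log-concavity, in the line of total positivity results for convolutions [9]. Proposition 1 reaches the same conclusion at large times for every non-degenerate aperiodic distribution with finite variance. Propositions 3 and 4 add the timing.
- [2] and [3] develop the coherency criteria through prior state probabilities, Lévy processes and total positivity. To our knowledge they do not contain the characterizations above, although we could not check their full texts. We claim no novelty for the fact that the mean sets the long-run speed.
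- Haldane [4] and Hall [5] describe the mode of a sum of independent variables, Hall assuming only a finite variance. The correction $-\kappa/(2\sigma^2)$ in (8) is the classical one, and Lemma 2 is a counterpart of that analysis for Forward quantities. Section 4.2 goes further by deriving the finiteness of the variance from the position of the mode.
- Two proofs adapt known devices. Lemma 5 is inspired by the potential kernel of recurrent random walks [7]. The extraction of uniform components in section 5 is in the spirit of the Bernoulli part decomposition [8].

## 7. CONCLUSION & PERSPECTIVES

For identical states under non-discriminative observation, the long-run coherency of Forward decoding does not require log-concavity. Aperiodicity and a second moment give eventual ordering, and no weaker moment does. Bounded timing error is equivalent to a correct mean and a finite third moment. With a correct mean, the error is uniformly bounded over the IHR class.

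Several questions remain. The constant in Proposition 4 is not explicit, and we do not know its best value. The infinite-variance distributions that satisfy criterion A have not been characterized. Chains whose states have different nominal durations are not covered.
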